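# Network modularity when covariates depend on degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity is designed to discount degree, so a covariate that depends on a network only through its degrees ought to show no community structure. We determine when this is true. Under the degree-based null model with Bernoulli or negative binomial edges, the modularity test of Franke and Wolfe remains valid for all such covariates if the mean degree is $o(\sqrt n)$. At mean degree of order $\sqrt n$ we compute its worst-case rejection probability, and above that order this probability tends to one. Poisson edges are immune. We then give a closed-form correction that is valid on both sides of the threshold. Its cost in power is that of discarding an explicit fraction of the edges, never more than half. Finally, we prove a matching lower bound for all valid tests above the threshold.

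&nbsp;

Many attributes of the nodes in a network are shaped by how well connected those nodes are. Employees who exchange many emails may be promoted, and an analyst may simply label the best-connected nodes as the core. Such an attribute need not say anything about who connects to whom. Since modularity [15] subtracts a term determined by the degrees, one expects it to ignore attributes of this kind.

Franke and Wolfe [6] turned modularity into a test of whether a covariate explains network structure, and applied it to covariates such as seniority in an email network. Their theorem requires the covariate to be fixed. We ask whether their $p$-value survives when the covariate depends on the observed degrees, and what it costs to repair it when it does not.

Our contributions are a threshold for validity and a sharp efficiency bound. Below the threshold, dependence on degrees costs nothing. Above it, part of the evidence for community structure cannot be distinguished from selection on degree by any method, including rewiring and the bootstrap. We identify that part and remove it.

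Limit theory for modularity since [6] has treated labels drawn independently of a given graph [10, 13], block models [14], and spectral partitions of signed networks [11]. Graphs with given degrees are also well studied, through limit theorems for the configuration model [2] and enumeration formulas for mean degree any power of $n$ [8]. With Bernoulli edges, however, the degrees are not sufficient for the null model of [6]. Janson's theorem [9] makes that model equivalent to one in which they are sufficient, but only for mean degree $o(n^{1/3})$. Our threshold also differs in nature from the structural cutoff [3]: here the edge means factorize exactly, and fixed covariates give valid tests on both sides of it.

## 1 Modularity in the presence of degree-driven covariates

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes without self-loops. Write $d_i$ for the degrees, $D=\sum_i d_i$, and $\hat\pi_i=d_i/\sqrt D$. An assignment $g$ places the nodes in at most $K$ groups, where $K\ge2$ is fixed. With $\delta_{ij}=1\{g(i)=g(j)\}$, its modularity is
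$$\widehat Q=\sum_{i<j}(A_{ij}-\hat\pi_i\hat\pi_j)\,\delta_{ij}.$$

The null model has independent edges with means $\mu_{ij}=\pi_i\pi_j$ [4]. Franke and Wolfe center and scale $\widehat Q$ by
$$b=\sum_{i<j}\delta_{ij}\mu_{ij}\frac{\mathbb E d_i+\mathbb E d_j-\|\pi\|^2}{\mathbb E D},\qquad s^2=\sum_{i<j}(\delta_{ij}+\beta_i+\beta_j)^2\operatorname{Var}A_{ij},$$
where $\beta_i=\sum_l\mathbb E d_l^w/(2\mathbb ED)-\mathbb Ed_i^w/\mathbb Ed_i$ and $d_i^w=\sum_jA_{ij}\delta_{ij}$. The expectations are taken with $g$ held fixed. Substituting $\hat\pi$ for $\pi$ gives
$$Z=(\widehat Q-\hat b)/\hat s,$$
and their test rejects at level $\alpha$ when $Z>z_\alpha=\Phi^{-1}(1-\alpha)$.

**Definition 1 (Degree-driven assignments).** A sequence of random assignments is *degree-driven* if $g$ and $A$ are conditionally independent given $d=(d_1,\dots,d_n)$. We also require balance: for some $c_0>0$, with probability tending to one, no group has more than $(1-c_0)n$ nodes.

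The rule that produces $g$ is unknown to the analyst. It may use all the degrees, fixed node characteristics such as $\pi$, and independent randomness. Balanced fixed assignments are a special case.

## 2 Main result: A threshold for the modularity test

In the model of Definition 2 below, the mean degree is asymptotically $n\rho$, the relative popularities of the nodes have limiting law $F$, and $\operatorname{Var}A_{ij}=\mu_{ij}(1+\kappa\mu_{ij})$. The deciding quantity is
$$\tau_n=\rho\sqrt n\ \sim\ \frac{\text{mean degree}}{\sqrt n}.$$

Let $X$ have the size-biased law $xF(dx)$, and let $\xi$ be an independent standard Normal variable. For a nonconstant random label $G\in\{1,\dots,K\}$, put $Y=\mathbf e_G-\mathbb E\mathbf e_G$ and $\Sigma=\mathbb EYY^\top$, where $\mathbf e_1,\dots,\mathbf e_K$ is the standard basis. Define
$$\Gamma=\sup_G\frac{\sqrt2\,\langle\mathbb E[XY],\ \mathbb E[\sqrt X\xi\, Y]\rangle}{\|\Sigma\|_F},\tag{1}$$
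with the supremum over all such labels jointly distributed with $(X,\xi)$.

**Theorem 1 (Threshold for validity).** *Assume the model of Definition 2.*

*(a) If $\kappa\tau_n\to0$, then $Z\xrightarrow{d}\mathrm{Normal}(0,1)$ for every degree-driven assignment.*

*(b) Suppose that $\kappa\ne0$, that $F$ is not a point mass, and that $\tau_n\to\tau\in(0,\infty]$. Then $0<\Gamma<\infty$, and*
$$\sup_{g\ \text{degree-driven}}\ \limsup_{n\to\infty}\ \Pr(Z>z_\alpha)=\Phi(|\kappa|\tau\Gamma-z_\alpha).$$
*If $\tau=\infty$, some degree-driven assignment has $Z\to\infty$ in probability.*

*Proof.* This and all later proofs are deferred to the appendices. ∎

## 3 The network model underlying the threshold

We work with the three edge distributions used in [6].

**Definition 2 (The null model).** The edges $A_{ij}$, $i<j$, are independent with means $\mu_{ij}=\pi_i\pi_j$. They all belong to one family: Bernoulli ($\kappa=-1$), Poisson ($\kappa=0$), or negative binomial with known fixed shape $r$ ($\kappa=1/r$). Writing $\pi_i=\sqrt\rho\,x_i$, we assume that:

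1. $\rho\to0$ and $n\rho\to\infty$;
2. the $x_i$ stay in a compact subset of $(0,\infty)$, and their empirical law converges to a law $F$ with mean one.

Some restriction on the edge distribution is unavoidable. Suppose each edge is a Bernoulli variable times a known weight near one, and the weights are rationally independent. The moment assumptions of [6] then hold, but $d$ determines $A$, so a degree-driven rule can read the whole network.

## 4 Modularity reflects selection on degree fluctuations

A node's degree combines its popularity $x_i$ with a fluctuation $\zeta_i=\sqrt n(\hat\pi_i-\pi_i)$. Modularity distributes both among the node's possible partners in proportion to the edge *means*. To first order, though, a fluctuation is distributed in proportion to the edge *variances*. The two agree for Poisson edges. Otherwise the surplus edges lean toward popular partners ($\kappa>0$) or away from them ($\kappa<0$).

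To measure the effect, put
$$w_i=\frac{\pi_i}{\|\pi\|_1},\qquad y_i=\mathbf e_{g(i)}-\sum_lw_l\mathbf e_{g(l)},\qquad \Sigma_n=\sum_iw_iy_iy_i^\top .$$

**Theorem 2 (Selection bias of modularity).** *Under Definition 2, for every degree-driven assignment,*
$$Z=Z_0+\kappa\tau_n\,\frac{\sqrt2\,\big\langle\sum_iw_ix_iy_i,\ \sum_iw_i\zeta_iy_i\big\rangle}{\|\Sigma_n\|_F}+o_P(1+|\kappa|\tau_n),\tag{2}$$
*where $Z_0\xrightarrow{d}\mathrm{Normal}(0,1)$.*

The bias is the product of the covariate's covariance with popularity and its covariance with the fluctuations. For a fixed assignment the second factor is $O_P(n^{-1/2})$. For a degree-driven assignment it can be of order one. We cannot simply subtract the bias, because the $\zeta_i$ are unobserved.

## 5 Correcting modularity at the least possible cost

We instead remove the component of modularity that carries the bias, in the spirit of Neyman's orthogonalized scores. Fix $k\ge1$, and use the weights $d_i/D$ in each step.

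1. Standardize the degrees to weighted mean zero and variance one, obtaining $t_i$.
2. Compute $\hat\theta=\sum_i(d_i/D)\,t_i\,\mathbf e_{g(i)}$.
3. Regress $\langle\hat\theta,\mathbf e_{g(i)}\rangle$ on $1,t_i,\dots,t_i^k$, and call the residuals $u_i$.
4. Form
$$Z_k=\frac{\widehat Q-\hat b-\sum_{i,j}A_{ij}t_iu_j}{\big(\hat s^2-\sum_id_iu_i^2\big)^{1/2}}.$$

To compare power, call a nonrandom sequence $(\pi,g)$ a *design with limit $(X,G)$* if $\pi$ satisfies Definition 2 and the $w$-weighted empirical law of $(x_i,g(i))$ converges to the law of $(X,G)$, with $G$ nonconstant. For fixed $h>0$, its local alternative has independent edges from the same family, with
$$\mathbb EA_{ij}=\pi_i\pi_j(1+h\delta_{ij}/s_n),\qquad s_n=n\sqrt{\rho/2}\,\|\Sigma\|_F.\tag{3}$$

Let $\theta=\mathbb E[XY]/\operatorname{sd}X$. Let $U_k$ be the residual of $\langle\theta,Y\rangle$ after projection on polynomials in $X$ of degree at most $k$, and let $U_\infty=\langle\theta,Y-\mathbb E[Y\mid X]\rangle$. Define
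$$\mathrm{eff}_k=1-\frac{2\,\mathbb EU_k^2}{\|\Sigma\|_F^2},\qquad 1\le k\le\infty .$$

**Theorem 3 (A valid test).** *Suppose that $n\rho\ge\log n$ and that $F$ has at least $k+1$ support points.*

*(a) Under Definition 2, $Z_k\xrightarrow{d}\mathrm{Normal}(0,1)$ for every degree-driven assignment.*

*(b) For every design, $\frac12\le\mathrm{eff}_k\le1$. Under (3),*
$$Z\xrightarrow{d}\mathrm{Normal}(h,1),\qquad Z_k\xrightarrow{d}\mathrm{Normal}\big(h\sqrt{\mathrm{eff}_k},\,1\big).$$

Since $s_n^2$ is proportional to the expected number of edges, the correction costs as much as discarding a fraction $1-\mathrm{eff}_k$ of them. Above the threshold, a cost of this kind is necessary.

**Theorem 4 (Efficiency bound).** *Fix an edge family with $\kappa\neq0$, a law $F$ that is not a point mass, and a sequence $\rho\to0$ with $\tau_n\to\infty$. Let $\psi_n(A,g)\in[0,1]$ be tests with $\limsup_n\mathbb E\psi_n\le\alpha$ for every corresponding null model and every degree-driven assignment. Then for every law of $(X,G)$ with $G$ nonconstant, and every $h>0$, there is a design with that limit for which, under (3),*
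$$\limsup_{n\to\infty}\mathbb E\psi_n\le\Phi\big(h\sqrt{\mathrm{eff}_\infty}-z_\alpha\big).$$

The bound is sharp. If $F$ has exactly $k+1$ support points, then $Z_k$ attains it. If $F$ has infinite support, then $\mathrm{eff}_k\uparrow\mathrm{eff}_\infty$, because polynomials are dense in $L^2$ on a compact set.

For two groups the formula simplifies. Let $R^2$ be the squared correlation of $G$ and $X$, and let $R_\infty^2=\operatorname{Var}\mathbb E[G\mid X]/\operatorname{Var}G$. Then
$$\mathrm{eff}_\infty=1-2R^2(1-R_\infty^2).\tag{4}$$
Nothing is lost if the covariate is uncorrelated with popularity, or is determined by it. The loss is greatest in between.

## 6 Applying the theorems to examples

Let half the nodes have $x_i=\frac12$ and half have $x_i=\frac32$, and let $\tau_n\to\tau\in(0,\infty)$. Put the top quarter of nodes by degree in one group and the rest in another. In the limit the first group has indicator $I=1\{X=\frac32,\ \xi>0\}$, and
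$$\operatorname{Var}I=\tfrac{15}{64},\qquad\operatorname{Cov}(I,X)=\tfrac3{32},\qquad\operatorname{Cov}(I,\sqrt X\xi)=\tfrac34\sqrt{\tfrac32}\,\Phi'(0).$$
By Theorem 2 and Step 1 of Appendix C, $Z$ is asymptotically Normal with variance one and mean $0.3\sqrt3\,\Phi'(0)\,\kappa\tau\approx0.207\kappa\tau$.

Take $\tau=1$ and the shape $r=0.047$ fitted in [6]. A nominal 5% test then rejects with limiting probability $0.997$, although there are no communities. With Bernoulli edges this covariate biases $Z$ downward, while singling out the second quarter biases it upward by the same amount.

In the same population $Z_1$ is optimal above the threshold. By (4), a two-group covariate with correlation $0.3$ with popularity retains efficiency $0.84$. One with $R^2=\frac12$ retains exactly $\frac12$.

The threshold lies within the range met in practice. For the five networks analyzed in [6], the median degree divided by $\sqrt n$ is about $0.03$ (co-authors), $0.4$ (weblogs), $0.6$ (books), $1.8$ (jazz) and $16$ (email). These figures indicate scale only; we have not reanalyzed those data.

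## 7 Discussion

Matching expected degrees does not by itself protect modularity against covariates selected on observed degrees. It does so for Poisson edges, and for the other two families below mean degree $\sqrt n$. Beyond that point the analyst must either assume more about how the covariate arose or accept the loss in Theorem 4.

Our results do not cover dense networks, heavy-tailed popularities, or partitions dominated by a single group. They also do not cover covariates derived from other centralities, such as PageRank, which use more than the degree sequence.

## Appendix A: Notation and preliminaries

Put $N=n\sqrt\rho$, so that $\|\pi\|_1\sim N$, $n\rho=o(N)$ and $\sqrt n=o(N)$. The matrices $\mu=\pi\pi^\top$, $\hat\mu=\hat\pi\hat\pi^\top$ and $H=A-\mu$ include their diagonals. We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\|\cdot\|$ for the Euclidean or operator norm. Constants $C$ do not depend on $n$.

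**Edges.** Each family is exponential with natural parameter $\log\{\mu_{ij}/(1+\kappa\mu_{ij})\}$, and
$$(m+1)\Pr(A_{ij}=m+1)=\mu_{ij}\frac{1+\kappa m}{1+\kappa\mu_{ij}}\Pr(A_{ij}=m).\tag{5}$$
Hence $\mathbb Ee^{2A_{ij}}=1+O(\rho)$, and every positive moment of $A_{ij}$ is $O(\rho)$.

**Degrees.** Let $\varepsilon=\hat\pi-\pi$. Chebyshev's inequality gives $\sqrt D=\|\pi\|_1+O_P(1)$. Therefore, uniformly in $i$,
$$\varepsilon_i=(d_i-\mathbb Ed_i)/\sqrt D+O_P(1/n).\tag{6}$$
Computing variances, we obtain
$$\|\varepsilon\|=O_P(1),\qquad\sum_if_i\varepsilon_i=O_P(\|f\|_\infty)\quad\text{for nonrandom }f.\tag{7}$$

**Kernels.** Let $\gamma(c)$ be the infimum of $\max_i\|a_i\|\max_j\|a'_j\|$ over factorizations $c_{ij}=\langle a_i,a'_j\rangle$. This standard norm satisfies
$$|c_{ij}|\le\gamma(c),\qquad\gamma(c\circ c')\le\gamma(c)\gamma(c'),\qquad\|c\circ M\|\le\gamma(c)\|M\|.$$
We have $\gamma(\delta)\le1$ and $\gamma(\mu)=O(\rho)$. For symmetric $c$, define
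$$c^\circ_{ij}=c_{ij}-(cw)_i-(cw)_j+w^\top cw,$$
$$[c,c']=\tfrac12\sum_{i,j}w_iw_jc^\circ_{ij}c'^\circ_{ij},\qquad Q(c)=\tfrac12\langle c,A-\hat\mu\rangle.$$
The rows of $A-\hat\mu$ sum to zero, so adding $a_i+a_j$ to $c_{ij}$ does not change $Q(c)$. Also $\delta^\circ_{ij}=\langle y_i,y_j\rangle$, so $[\delta,\delta]=\frac12\|\Sigma_n\|_F^2$. By balance, this is bounded away from zero with probability tending to one.

**Lemma A.1.** *Let $\Lambda=\|H\|$, $\Theta=\sup_{\gamma(c)\le1}|\langle c,H\rangle|$ and $\ell^2=n\rho+\log^4n$. Then $\mathbb E\Lambda^4=O(\ell^4)$ and $\mathbb E\Theta=o(N^2)$. Moreover, $\ell^2=o(N)$ and $n\ell^3=o(N^3)$.*

*Proof.* We use [1, Corollary 3.12 and Remark 3.13]. If a symmetric matrix $M$ has independent centered entries bounded by $\sigma_*$, and its row sums of variances are at most $\sigma^2$, then
$$\Pr(\|M\|\ge C\sigma+z)\le n\exp\{-z^2/(C\sigma_*^2)\}.$$
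Truncate the edges at $20\log n$ and take $z=\log^2n$. This gives $\Pr(\Lambda>C\ell)=O(n^{-10})$. Since $\mathbb E\|H\|_F^8=O(n^8)$, the first claim follows by Cauchy–Schwarz.

As in [7], Grothendieck's inequality gives $\Theta\le2\max a^\top Ha'$ over sign vectors $a,a'$. Each $a^\top(A-\mathbb EA)a'$ has log moment generating function at most $C\lambda^2N^2$ for $|\lambda|\le\frac12$. Summing exponentials over the $4^n$ choices with $\lambda=\sqrt n/N$ gives $\mathbb E\Theta=O(N\sqrt n+n\rho)=o(N^2)$. The last two claims follow from $\rho\to0$ and $N\ge\sqrt n$. ∎

**Lemma A.2.** *For any random assignment, $\widehat Q-\hat b=Q(\delta)+o_P(N)$ and $\hat s^2/N^2=[\delta,\delta]+o_P(1)$.*

*Proof.* Both $\widehat Q-Q(\delta)=\frac12\|\hat\pi\|^2$ and $\hat b$ are $O_P(\|\hat\pi\|^2)=O_P(n\rho)$. For $\hat b$, use $\sum_{i,j}\hat\mu_{ij}d_i=D\|\hat\pi\|^2$.

By (7), $\|\varepsilon\|_1=o_P(N)$. Hence $\delta_{ij}+\hat\beta_i+\hat\beta_j=\delta^\circ_{ij}+o_P(1)$ uniformly, and $\sum_{i,j}|\hat\mu_{ij}-\mu_{ij}|=o_P(N^2)$. Finally, $\sum_{i,j}\hat\mu_{ij}^2=\|\hat\pi\|^4=o_P(N^2)$. ∎

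## Appendix B: Proof of Theorem 2

We first define the conditional center of $Q(c)$. Let $v_{ij}=\mu_{ij}(1+\kappa\mu_{ij})$, and let $\tilde c$ be the residual of $c$ after $v$-weighted least-squares projection on matrices of the form $a_i+a_j$. Thus $\sum_j\tilde c_{ij}v_{ij}=0$ for all $i$. Define the linear functionals
$$\Delta(c)=\frac\kappa2\sum_{i,j}\tilde c_{ij}\,\mu_{ij}(\hat\mu_{ij}-\mu_{ij}),\qquad S(c)=\frac{Q(c)-\Delta(c)}N .$$

**Lemma B.1.** *Let $c$ be symmetric with $\gamma(c)=O_P(1)$. Then:*

1. *$\gamma(\tilde c-c^\circ)\le C\rho\,\gamma(c)$.*
2. *$\Delta(c)=\kappa\sum_{i,j}\tilde c_{ij}\pi_i\varepsilon_i\pi_j^2+o_P(N)$. If $c$ is nonrandom, $\Delta(c)=o_P(N)$.*
3. *$|\Delta(c)|\le O_P(\rho\sqrt{n\rho})\,\|c\|_F$.*
4. *If $\Delta'$ is defined from $\pi_i'=\pi_i(1+O(\eta))$, where $\eta\to0$, then $|\Delta'(c)-\Delta(c)|\le C|\eta|\rho(D+N^2)\gamma(c)$.*

*Proof.* Suppose $|\sum_jw_j(1+\kappa\mu_{ij})c_{ij}|\le\beta$ for all $i$, and write $\tilde c_{ij}=c_{ij}+a_i+a_j$. The normal equations give $|a_i+w^\top a|\le\beta+C\rho\|a\|_\infty$. Averaging against $w$ bounds $2|w^\top a|$ by the same quantity. Hence $\|a\|_\infty\le C\beta$. Applying this observation to $c^\circ$ proves part 1.

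For part 2, expand $\hat\mu-\mu=\varepsilon\pi^\top+\pi\varepsilon^\top+\varepsilon\varepsilon^\top$. The last term contributes $O_P(\rho\|\varepsilon\|_1^2)=O_P(n\rho)$. For nonrandom $c$, the linear term is $O_P(n\rho^{3/2})$ by (7).

Part 3 follows from Cauchy–Schwarz. Indeed $\|\tilde c\|_F\le C\|c\|_F$ because the $v_{ij}$ are comparable, and $\|\hat\mu-\mu\|_F=O_P(\sqrt{n\rho})$.

For part 4, apply the opening observation under $\pi'$ to $\tilde c$, with $\beta=C|\eta|\gamma(c)$. The two residuals then differ entrywise by at most $C|\eta|\gamma(c)$. Now use $\mu'_{ij}=\mu_{ij}(1+O(\eta))$ and $\sum_{i,j}(\hat\mu_{ij}+\mu_{ij})\le D+CN^2$. ∎

The next lemma shows that $\Delta$ is the correct center to within $o(N)$. Its proof combines switchings [12] with the characteristic-function form of Stein's method [16]; see [5] for Stein's method under conditioning.

**Lemma B.2.** *Let $\mathcal F\supseteq\sigma(d)$ be conditionally independent of $A$ given $d$. Let $c$ be symmetric and $\mathcal F$-measurable, with $\gamma(c)=O_P(1)$. Then for every real $\lambda$,*
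$$\mathbb E[e^{\mathrm i\lambda S(c)}\mid\mathcal F]-e^{-\lambda^2[c,c]/2}\xrightarrow{P}0 .$$
*By linearity, the same holds jointly for finitely many kernels, with covariances $[c,c']$.*

*Proof.* We may assume $\gamma(c)\le C$. Write $S=S(c)$, and write $o_1(a_n)$ for a variable whose conditional absolute mean given $\mathcal F$ is $o_P(a_n)$. For all $i,j$, set
$$W_{ij}=\frac{1+\kappa A_{ij}}{1+\kappa\mu_{ij}}\ge0,\qquad V_{ij}=W_{ij}-1=\frac{\kappa H_{ij}}{1+\kappa\mu_{ij}},\qquad\omega_{ij}=\tilde c_{ij}(1+\kappa\mu_{ij}).$$
Then $\gamma(\omega)\le C$ and $\omega\pi=0$. Expanding $(1+\kappa\mu_{ij})^{-1}$ in a geometric series gives $\|V\|\le C\Lambda$.

*Step 1: A switching identity.* For $q=(i,j,k,l)$, put
$$P_q=A_{ij}A_{kl}W_{ik}W_{jl},\qquad P'_q=W_{ij}W_{kl}A_{ik}A_{jl},\qquad\nabla_q=\tilde c_{ij}+\tilde c_{kl}-\tilde c_{ik}-\tilde c_{jl}.$$
Suppose the four indices are distinct. Obtain $A^q$ by removing one edge from each of $ij,kl$ and adding one to each of $ik,jl$.

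Equation (5) says that $\mathbb E[A_{ij}f(A)]=\mu_{ij}\mathbb E[W_{ij}f(A+1_{ij})]$, where $1_{ij}$ is one extra edge. Apply this twice on each side and use $\mu_{ij}\mu_{kl}=\mu_{ik}\mu_{jl}$, to get
$$\mathbb E[P_qf(A^q)]=\mathbb E[P'_qf(A)].$$
The switch preserves $d$, so this identity also holds given $\mathcal F$. The switch changes $S$ by $-\nabla_q/N$.

Take $f=e^{\mathrm i\lambda S}$, multiply by $\omega_{ij}$, and sum over distinct indices. With
$$T=\sum_q\omega_{ij}(P_q-P_q'),\qquad T'=\sum_q\omega_{ij}\nabla_qP_q,$$
we obtain, uniformly for bounded $\lambda$,
$$\mathbb E[Te^{\mathrm i\lambda S}\mid\mathcal F]=\frac{\mathrm i\lambda}N\,\mathbb E[T'e^{\mathrm i\lambda S}\mid\mathcal F]+O_P(N^2).\tag{8}$$
The Taylor remainder is bounded using $\mathbb E\sum_qP_q=O(N^4)$.

*Step 2: The term $T$.* Quadruples with a repeated index contribute $O(n^3\rho^2+n^2\rho)=o(N^3)$ to $\mathbb E\sum_q(P_q+P_q')$, so we may include them. Summing over $k,l$ gives
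$$T=\sum_{i,j}\omega_{ij}(DA_{ij}-d_id_jW_{ij})+2T_1+T_2-T_3-T_4+o_1(N^3),$$
where
$$T_1=(Vd)^\top(\omega\circ A)\mathbf 1,\qquad T_2=\langle\omega\circ A,VAV\rangle,$$
$$T_3=\langle\omega,AVA\rangle,\qquad T_4=\langle\omega\circ V,AVA\rangle.$$
Because $\omega\pi=0$, we may replace $A$ by $H$ in $T_1$ and $T_3$. Thus
$$|T_1|\le C\Lambda^2\sqrt n\|d\|,\qquad|T_3|\le Cn\Lambda^3,\qquad|T_2|+|T_4|\le C\Lambda^2\|A\|_F^2.$$
Here $\sqrt n\|d\|=O_P(N^2)$ and $\mathbb E\|A\|_F^4=O(N^4)$. By Lemma A.1, all four terms are $o_1(N^3)$.

The leading sum equals
$$D\sum_{i,j}\tilde c_{ij}\{A_{ij}-\hat\mu_{ij}-\kappa(\hat\mu_{ij}-\mu_{ij})A_{ij}\}=2DNS-\kappa D\,\varepsilon^\top(\tilde c\circ H)(\hat\pi+\pi).$$
The last term is at most $CD\Lambda\|\varepsilon\|\|\hat\pi+\pi\|$ in absolute value, which is $o_1(N^3)$. Hence $T=2DNS+o_1(N^3)$.

*Step 3: The term $T'$.* We have $\mathbb E|V_{ij}|=O(\rho)$ and $\omega_{ij}=\tilde c_{ij}+O(\rho)$. At a cost of $o_1(N^4)$, we may therefore replace $W$ by one, replace $\omega$ by $\tilde c$, and include repeated indices. This gives
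$$T'=D\langle\tilde c\circ\tilde c,A\rangle+D\sum_{i,j}f_i\tilde c_{ij}A_{ij}+o_1(N^4),\qquad f_i=\frac{\langle\tilde c,A\rangle-2(\tilde cd)_i}D .$$
The $f_i$ are bounded. Holding them fixed and replacing $A$ by $\mu$ in the two sums costs at most $CD\Theta$. Also $\sum_j\tilde c_{ij}\mu_{ij}=-\kappa\sum_j\tilde c_{ij}\mu_{ij}^2=O(n\rho^2)$. By Lemmas A.1 and B.1,
$$T'=2DN^2[c,c]+o_1(N^4).$$

*Step 4: Conclusion.* Let $\phi(\lambda)=\mathbb E[e^{\mathrm i\lambda S}\mid\mathcal F]$. Dividing (8) by $2DN$ gives
$$\phi'(\lambda)=-\lambda[c,c]\phi(\lambda)+o_P(1),$$
uniformly on bounded intervals. Integrating from $\phi(0)=1$ proves the lemma. ∎

**Proof of Theorem 2.** Take $\mathcal F=\sigma(d,g)$ and $Z_0=S(\delta)/[\delta,\delta]^{1/2}$. By Lemma B.2, $Z_0$ is asymptotically standard Normal. Parts 1 and 2 of Lemma B.1 give
$$\frac{\Delta(\delta)}N=\kappa\tau_n\Big\langle\sum_iw_ix_iy_i,\ \sum_iw_i\zeta_iy_i\Big\rangle+o_P(1+|\kappa|\tau_n).$$
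The inner product is $O_P(1)$ by (7). Lemma A.2 now yields (2). ∎

## Appendix C: Proof of Theorem 1

Let $\Psi_n$ be the ratio multiplying $\kappa\tau_n$ in (2). Since $\Psi_n=O_P(1)$, part (a) follows at once. We prove part (b) in four steps.

*Step 1: The law of the fluctuations.* By Lyapunov's theorem, the standardized degrees of any two distinct nodes are asymptotically independent standard Normal variables, uniformly in the pair. Their one common edge is negligible. By Chebyshev's inequality and (6), the $w$-weighted empirical law of $(x_i,\zeta_i)$ converges weakly, in probability, to the law of $(X,\sqrt X\xi)$. Since $\sum_iw_i\zeta_i^2=O_P(1)$, convergence also holds in Wasserstein-1 distance.

*Step 2: The constant.* Cauchy–Schwarz gives $\|\mathbb E[\chi Y]\|\le\|\Sigma\|^{1/2}\operatorname{sd}\chi$ for any square-integrable $\chi$, so $\Gamma<\infty$. For small $a>0$, the two-valued label with
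$$\Pr(G=1\mid X,\xi)=\tfrac12+a(X-\mathbb EX)+a\operatorname{sign}\xi$$
makes the ratio in (1) positive. Reflecting $\xi$ reverses the sign of that ratio, so its infimum is $-\Gamma$.

*Step 3: Upper bound.* Consider any deterministic sequence of laws of $(x,\zeta,g)$ whose first two coordinates converge as in Step 1, with $\|\Sigma_n\|_F$ bounded below. The sequence is tight, and every limit point is the law of some $(X,\sqrt X\xi,G)$. Along a convergent subsequence the moments in $\Psi_n$ converge, by uniform integrability of $\zeta$. Thus $\limsup|\Psi_n|\le\Gamma$ for such sequences.

Step 1 and balance now give $|\Psi_n|\le\Gamma+o_P(1)$ for every degree-driven assignment. For finite $\tau$, the upper bound follows from (2). For $\tau=\infty$ it is trivial.

*Step 4: Lower bound.* Choose a label whose ratio in (1) is close to $\operatorname{sign}(\kappa)\Gamma$. By approximation in $L^2$, we may take its conditional probabilities $p(x,\zeta)$ to be continuous. Given $d$, draw the labels independently with probabilities $p(x_i,\zeta_i)$. This assignment is degree-driven. By Step 1 and the law of large numbers, it is balanced and $\Psi_n$ converges to the chosen ratio. Equation (2) completes the proof, for both finite and infinite $\tau$. ∎

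## Appendix D: Proof of Theorem 3

**Part (a).** Put $c^*=\delta-tu^\top-ut^\top$. Since $t^\top d=0$, Lemma A.2 shows that the numerator of $Z_k$ is $Q(c^*)+o_P(N)$.

*Step 1: Replacing degrees by popularities.* Define $t^0,\theta^0,u^0$ by the steps of Section 5, using $x_i$ and $w_i$ in place of $d_i$ and $d_i/D$. Let $c^0=\delta-t^0u^{0\top}-u^0t^{0\top}$, and put $\hat x=\hat\pi/\sqrt\rho$.

Since $n\rho\ge\log n$, Chernoff's inequality gives $\|\hat x\|_\infty=O_P(1)$. By (7), $\|\hat x-x\|=O_P(\rho^{-1/2})$. The weighted moments entering the two regressions therefore differ by $O_P((n\rho)^{-1/2})$. Their limiting Gram matrix is invertible, because $F$ has at least $k+1$ support points. It follows that $\|t-t^0\|+\|u-u^0\|=O_P(\rho^{-1/2})$, and
$$\gamma(c^*)=O_P(1),\qquad\|c^*-c^0\|_F=O_P\big(\sqrt{n/\rho}\big)=o_P(n).$$
By part 3 of Lemma B.1, $\Delta(c^*)-\Delta(c^0)=O_P(n\rho)=o_P(N)$.

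*Step 2: The bias vanishes.* Write $\langle\theta^0,y_i\rangle=f_i+u_i^0$, where $f_i$ is a polynomial in $x_i$ of degree at most $k$ with bounded coefficients. Up to terms $a_i+a_j$, which $\Delta$ ignores,
$$c^0_{ij}=c^\perp_{ij}+t_i^0f_j+f_it_j^0-\|\theta^0\|^2t_i^0t_j^0,\qquad c^\perp_{ij}=\langle y_i-\theta^0t_i^0,\ y_j-\theta^0t_j^0\rangle .$$
By construction, $\sum_jc^\perp_{ij}\pi_j=\sum_jc^\perp_{ij}\pi_j^2=0$. Hence $c^\perp$ is its own $v$-weighted residual, and part 2 of Lemma B.1 gives $\Delta(c^\perp)=o_P(N)$.

The remaining terms are a combination, with bounded random coefficients, of finitely many nonrandom kernels $x_i^ax_j^{a'}+x_i^{a'}x_j^a$. The same lemma applies to each of these. Thus $\Delta(c^*)=o_P(N)$.

*Step 3: The variance.* Let $\sigma_u^2=\sum_iw_i(u_i^0)^2$. The residuals are orthogonal to $\mathbf 1$, $t^0$ and $f$, so
$$[c^0,c^0]=[\delta,c^0]=\tfrac12\|\Sigma_n\|_F^2-\sigma_u^2.\tag{9}$$
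Put $M=\theta^0\theta^{0\top}$. The residual variance is largest for $k=1$, so
$$\sigma_u^2\le\langle\Sigma_n-M,M\rangle\le\tfrac14\|\Sigma_n\|_F^2.\tag{10}$$
Hence (9) is bounded away from zero. By Lemma A.2 and Step 1, the squared denominator of $Z_k$ is $N^2\{[c^*,c^*]+o_P(1)\}$. Lemma B.2 proves part (a).

For part (b), and for Theorem 4, we need a likelihood expansion. Given a design, let $\bar p=\mathbb E\mathbf e_G$ and $\bar\beta_i=\frac12\|\bar p\|^2-\bar p_{g(i)}$.

**Lemma D.1.** *Let $P$ be the null law of a design $(\pi,g)$. Let $P^h$ be the alternative (3) with $\pi_i$ replaced by $\pi_i(1+h\bar\beta_i/s_n)$. Then, under $P$,*
$$\log\frac{dP^h}{dP}=h\frac{Q(\delta)}{s_n}-\frac{h^2}2+o_P(1).$$

*Proof.* We have $\delta_{ij}+\bar\beta_i+\bar\beta_j=\delta_{ij}^\circ+o(1)$ uniformly. The natural parameter of edge $ij$ therefore changes by $(h/s_n)(\delta^\circ_{ij}+o(1))$. Expanding the cumulant functions, whose third derivatives are $O(\rho)$, gives
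$$\log\frac{dP^h}{dP}=\frac h{s_n}\sum_{i<j}\delta^\circ_{ij}H_{ij}-\frac{h^2}2+o_P(1).$$
Since $\sum_i\pi_iy_i=0$, the sum equals $Q(\delta)+\frac12\|\sum_i\varepsilon_iy_i\|^2+O(n\rho)$. The squared norm is $O_P(1)$ by (7). ∎

**Part (b).** The bounds on $\mathrm{eff}_k$ follow from (10). Every alternative (3) is a law $P^h$ for another design with the same limit, obtained by dividing $\pi_i$ by $1+h\bar\beta_i/s_n$.

Under the corresponding null, Lemmas B.1 and B.2 and Eq. (9) show that $Q(\delta)/s_n$ and $Z_k$ are asymptotically jointly Normal, with means zero, variances one and correlation $\sqrt{\mathrm{eff}_k}$. Also $Z=Q(\delta)/s_n+o_P(1)$. Le Cam's third lemma [17, Example 6.7] gives both limits. ∎

## Appendix E: Proof of Theorem 4

We use Le Cam's method of mixtures. We hide an assignment in small perturbations of the popularities, and let the covariate be a posterior draw of that assignment given the degrees. This covariate is degree-driven, yet it imitates part of the alternative. The symmetry between the truth and a posterior draw, used below, is the Nishimori identity of Bayesian inference.

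Write $\varsigma=\|\Sigma\|_F/\sqrt2$, so that $s_n=N\varsigma$ and $1-\mathrm{eff}_\infty=\mathbb EU_\infty^2/\varsigma^2$.

*Step 1: A prior on designs.* Let $p(x)=\mathbb E[\mathbf e_G\mid X=x]$. Fix $x_1,x_2,\ldots$ in the support of $F$ such that the empirical law of $(x_i,p(x_i))$ converges to its law under $F$. Almost every independent sample from $F$ has this property. Put $\pi_i=\sqrt\rho\,x_i$.

Draw labels independently with probabilities $p(x_i)$. There are sets $\mathcal G_n$ of assignments, with probability tending to one, on which the weighted empirical law of $(x_i,p(x_i),g(i))$ converges uniformly to that of $(X,p(X),G)$. Let $\nu$ be the law of the labels conditioned on $\mathcal G_n$. For $g\in\mathcal G_n$, set
$$u_i^g=\langle\theta,\mathbf e_{g(i)}-p(x_i)\rangle,\qquad\pi_i^g=\sqrt\rho\,(x_i+\eta u_i^g),\qquad\eta=\frac h{\kappa\rho N\varsigma\operatorname{sd}X}.$$
Since $\rho N=\tau_n\sqrt{n\rho}\to\infty$, we have $\eta\to0$. Every sequence $(\pi^g,g)$ with $g\in\mathcal G_n$ is thus a design with limit $(X,G)$. Our earlier lemmas, and the level assumption, hold along every such sequence and hence uniformly over $\mathcal G_n$.

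Let $P_g$ and $P_g^h$ be the laws in Lemma D.1 for this design. Draw $g_0\sim\nu$ and then $A\sim P_{g_0}$. Given these, draw $g_1,\dots,g_J$ independently from the posterior law of $g_0$ given $d$ alone, where $J$ is fixed. Given $d$, the assignments $g_0,\dots,g_J$ are independent and identically distributed. Put $\mathcal F=\sigma(d,g_0,\dots,g_J)$ and
$$\psi=\psi_n(A,g_0),\qquad L^h=\frac{P_{g_0}^h(A)}{P_{g_0}(A)},\qquad L_j=\frac{P_{g_j}(A\mid d)}{P_{g_0}(A\mid d)}.$$

Then $\mathbb E[\psi L^h]$ is the power averaged over $\nu$, and it suffices to bound this average. On the other hand,
$$\mathbb E[\psi L_j]=\sum_{g'}\nu(g')\sum_AP_{g'}(A)\sum_g\Pr(g_0=g\mid d)\,\psi_n(A,g).$$
This is an average of null rejection probabilities under a degree-driven rule. Therefore
$$\limsup_n\mathbb E[\psi L_j]\le\alpha.\tag{11}$$

*Step 2: Posterior draws are nearly orthogonal.* For one edge, the Kullback–Leibler divergence is at most the difference of means times the difference of natural parameters. Writing $P_\pi$ for the null law with parameter $\pi$, we can bound the mutual information by
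$$I(g_0;g_1)\le I(g_0;A)\le\max_g\mathrm{KL}(P_g\,\|\,P_\pi)=O(N^2\eta^2)=O(n/\tau_n^2)=o(n).$$
This is where the threshold enters.

For independent $g,g'\sim\nu$ and fixed $z>0$, Hoeffding's inequality shows that $|\sum_iw_iu_i^gu_i^{g'}|>z$ has probability at most $Ce^{-n/C}$. For any laws $P,P'$ and event $E$,
$$P(E)\le\frac{\mathrm{KL}(P\,\|\,P')+\log2}{\log\{1/P'(E)\}}.$$
Taking $P'=\nu\otimes\nu$ and using exchangeability, we conclude that
$$\sum_iw_iu_i^{g_j}u_i^{g_l}\xrightarrow{P}0\qquad(j\ne l).\tag{12}$$

From now on, $\delta$ and $y_i$ refer to $g_0$, and $S$ and $[\cdot,\cdot]$ refer to $\pi^{g_0}$. This changes the weights only by factors $1+o(1)$. Put
$$m_j=\frac{u^{g_j}x^\top+x(u^{g_j})^\top}{\operatorname{sd}X}.$$
By the choice of $\mathcal G_n$, each $u^{g_j}$ has weighted mean square tending to $\mathbb EU_\infty^2$, and is asymptotically orthogonal to $\mathbf 1$, $x$ and $p(x)$. Moreover, $\langle\theta,y_i\rangle=u_i^{g_0}+\langle\theta,p(x_i)\rangle+\text{constant}$. With (12), this gives the limits in probability
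$$[\delta,\delta]\to\varsigma^2,\qquad[m_j,m_l]\to1\{j=l\}\,\mathbb EU_\infty^2,\qquad[\delta,m_j]\to1\{j=0\}\,\mathbb EU_\infty^2.\tag{13}$$

*Step 3: The conditional likelihood ratios.* In the natural parameters, the terms $\log\pi_i^g+\log\pi_l^g$ contribute only a function of $d$ to the likelihood. Hence
$$L_j=\frac{e^{S(c_j)}}{\mathbb E[e^{S(c_j)}\mid\mathcal F]},\qquad(c_j)_{il}=-N\log\frac{1+\kappa\pi_i^{g_j}\pi_l^{g_j}}{1+\kappa\pi_i^{g_0}\pi_l^{g_0}}.$$
Expanding the logarithm in the submultiplicative norm $\gamma$ gives
$$\gamma\big(c_j-(h/\varsigma)(m_0-m_j)\big)\to0.$$
Let $a=h\sqrt{1-\mathrm{eff}_\infty}$. By Lemma B.2 and (13), the conditional law of $S(c_j)$ tends to $\mathrm{Normal}(0,2a^2)$.

We must also control the normalizing constant. Weighting by $L_j$ exchanges the roles of $g_0$ and $g_j$. Under the weighted law, Lemma B.2 therefore applies with $\pi^{g_j}$. By part 4 of Lemma B.1, the two centers $\Delta(c_j)$ differ by $O_P(|\eta|\rho N^2)=O_P(N)$. Thus $S(c_j)$ is tight under the weighted law too:
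$$\lim_{M\to\infty}\limsup_n\mathbb E[L_j1\{|S(c_j)|>M\}]=0.$$
Now use the identity
$$\frac{\mathbb E[e^{S(c_j)}1\{|S(c_j)|\le M\}\mid\mathcal F]}{\mathbb E[e^{S(c_j)}\mid\mathcal F]}=1-\mathbb E[L_j1\{|S(c_j)|>M\}\mid\mathcal F].$$
The numerator converges to its Normal value. Letting $n$ and then $M$ grow shows that the denominator tends to $e^{a^2}$ in probability.

*Step 4: The limiting testing problem.* Let $a_*=h\sqrt{\mathrm{eff}_\infty}$, and let $\xi_*,\xi_0,\dots,\xi_J$ be independent standard Normal variables. Lemmas D.1 and B.1 give $\log L^h=(h/\varsigma)S(\delta)-h^2/2+o_P(1)$. By Lemma B.2, (13) and Step 3, we have jointly
$$L^h\xrightarrow{d}e^{a_*\xi_*+a\xi_0-h^2/2},\qquad L_j\xrightarrow{d}e^{a\xi_0-a\xi_j-a^2}.$$
The first limit has mean one, so $L^h$ is uniformly integrable.

Let $\bar L=J^{-1}\sum_{j=1}^JL_j$. For any $\lambda>0$,
$$\mathbb E[\psi L^h]\le\lambda\,\mathbb E[\psi\bar L]+\mathbb E(L^h-\lambda\bar L)_+ .$$
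Let $n\to\infty$, using (11), and then let $J\to\infty$. By the law of large numbers, the limit of $\bar L$ tends to $e^{a\xi_0-a^2/2}$. This factor is shared with the limit of $L^h$, has mean one, and is independent of $\xi_*$. Dominated convergence gives
$$\limsup_n\mathbb E[\psi L^h]\le\lambda\alpha+\mathbb E\big(e^{a_*\xi_*-a_*^2/2}-\lambda\big)_+ .$$
At $\lambda=e^{a_*z_\alpha-a_*^2/2}$, the right-hand side equals $\Phi(a_*-z_\alpha)$. For each $n$, choose $g\in\mathcal G_n$ whose power is at most the average. The laws $P_g^h$ are then the required alternatives. ∎

## References

1. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
2. A. D. Barbour and A. Röllin. Central limit theorems in the configuration model. *Ann. Appl. Probab.* 29, 2019.
3. M. Boguñá, R. Pastor-Satorras and A. Vespignani. Cut-offs and finite size effects in scale-free networks. *Eur. Phys. J. B* 38, 2004.
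4. F. Chung and L. Lu. The average distances in random graphs with given expected degrees. *Proc. Natl. Acad. Sci. USA* 99, 2002.
5. P. S. Dey and G. Terlov. Stein's method for conditional central limit theorem. arXiv:2109.09274.
6. B. Franke and P. J. Wolfe. Network modularity in the presence of covariates. arXiv:1603.01214.
7. O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.
8. M. Isaev and B. D. McKay. Asymptotic enumeration of graph factors by cumulant expansion. arXiv:2508.18731.
9. S. Janson. Asymptotic equivalence and contiguity of some random graphs. *Random Structures Algorithms* 36, 2010.
10. Y. Li and Y. Qi. Asymptotic distribution of modularity in networks. *Metrika* 83, 2020.
11. R. Ma and I. Barnett. The asymptotic distribution of modularity in weighted signed networks. arXiv:2004.04856.
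12. B. D. McKay and N. C. Wormald. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. *Combinatorica* 11, 1991.
13. Y. Miao and Q. Yin. Berry–Esseen bound of modularity in network. arXiv:2404.10325.
14. A. Mitra, K. Prasad and J. Cape. On inference for modularity statistics in structured networks. arXiv:2402.15489.
15. M. E. J. Newman and M. Girvan. Finding and evaluating community structure in networks. *Phys. Rev. E* 69, 2004.
16. A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25, 1980.
17. A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
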